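\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Pr\'ekopa theorem for real and complex\\ Wishart distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real or complex $d\times d$ Wishart matrix with $n\geq d$ degrees of freedom. We prove that its probability of falling in a rotation-invariant, geodesically convex set is a log-concave function of the covariance parameter, for the affine-invariant geometry. There are two main consequences. First, every quantile of the distance from a point to a projective Wishart sample is a convex function of the point, minimal at the normalized covariance. Second, a test of equality of two Gaussian covariances that accepts on a permutation-invariant convex body of log-eigenvalues becomes unbiased after a unique rescaling, and its power then increases strictly along geodesics leaving the hypothesis. We also show that the Marshall--Olkin convolution theorem, transposed to Schur-concave functions of eigenvalues, holds for $d=2$ and fails for every $d\geq3$, in both the affine-invariant and the Euclidean geometry.
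\end{abstract}

\noindent\textbf{keywords}: Wishart distributions, positive definite matrices, log-concavity, majorization, Fr\'echet means, unbiased tests.

\section{Introduction}

A Gaussian distribution is tied to Euclidean geometry by two classical theorems. The mass that it gives to a convex set is a log-concave function of its mean \cite{Prekopa}. If the set is centrally symmetric, this mass decreases when the mean moves away from the centre along a line \cite{Anderson}. A large part of the finite-sample theory of tests on Gaussian means rests on these facts.

Wishart distributions form a location family on the cone of positive definite matrices, and one may ask whether they are tied in the same way to the affine-invariant geometry. Chevallier \cite{Chevallier} proved that, once determinants are normalized, the Fr\'echet mean is the covariance parameter. He also proved that for $2\times2$ matrices the density is a decreasing function of the distance. This second result uses the isotropy of hyperbolic spaces, which is lost for larger matrices.

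We prove analogues of the two Gaussian theorems in every dimension $d$, for $n\geq d$ degrees of freedom and for rotation-invariant convex sets. Let $\ell(X)$ be the vector of logarithms of the eigenvalues of $X$. If $C_0,C_1\subset\R^d$ are compact, convex and permutation invariant, if $C_t=(1-t)C_0+tC_1$, and if $(\Sigma_t)_{0\leq t\leq1}$ is any affine-invariant geodesic, then
\begin{equation}
\label{eq:BM}
\cW(\Sigma_t,n)\{\ell\in C_t\}\ \geq\ \cW(\Sigma_0,n)\{\ell\in C_0\}^{1-t}\ \cW(\Sigma_1,n)\{\ell\in C_1\}^{t}.
\end{equation}

Three earlier results are close to (\ref{eq:BM}). The Riemannian Pr\'ekopa--Leindler inequality of \cite{CMS} loses a factor in negative curvature, and we will see that log-concavity is indeed false without rotation invariance. The (B)-theorem of \cite{CFM} gives log-concavity in $\Sigma$ for a fixed event that is convex and centrally symmetric in the Gaussian data. Such an event contains the zero matrix. This covers upper bounds on the largest eigenvalue, but not affine-invariant balls or bounds on the condition number. Finally, complex matrices can be approached through plurisubharmonic versions of Pr\'ekopa's theorem \cite{Berndtsson,DZZ}. These need a complex structure on the linear group, which the real case lacks. Our proof treats both fields at once.

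Inequality (\ref{eq:BM}) applies to two-sided tests on covariance matrices. Monotonicity of the power is known for one-sided tests \cite{ADG}; see \cite{Noncentral} for a recent analogue in the analysis of variance. The two-sided results that we know of concern likelihood ratio statistics and their relatives. Bartlett's two-sample test is unbiased \cite{SN} and its power is monotone in the extreme population roots \cite{SKC}, and the sphericity test is studied in \cite{CS}. We treat all acceptance regions that are permutation-invariant convex bodies in the log-eigenvalues.

It is natural to try to replace convexity by monotonicity for the majorization order. In $\R^d$, Schur-concave functions are stable under convolution \cite{MO}, and this extends to reflection groups \cite{EP}. Eaton \cite{Eaton} raised the problem for orders induced by other compact groups, of which the conjugation of symmetric matrices is a basic example. We have not found this case decided in the literature. We show that the convolution theorem holds for $d=2$ and fails for all $d\geq3$.

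Section \ref{sec:wishart} fixes the notation and section \ref{sec:geometry} describes invariant log-concave functions. The results are stated and proved in section \ref{sec:main}.

\section{Wishart distributions}
\label{sec:wishart}

Let $K=\R$ or $\C$, let $k=\dim_\R K$, and let $d\geq2$. Write $\cP_d$ for the cone of symmetric or Hermitian positive definite $d\times d$ matrices over $K$. By a rotation we mean an orthogonal or unitary matrix, acting by conjugation. The measure
$$\mathrm{d}\nu_d(X)=(\det X)^{-1-\frac{k(d-1)}{2}}\,\mathrm{d}X$$
is invariant under $X\mapsto GXG^*$, for $G\in GL_d(K)$, and under $X\mapsto X^{-1}$. Throughout the paper, degrees of freedom are at least $d$. The Wishart distribution $\cW(\Sigma,n)$ then has the density
\begin{equation}
\label{eq:density}
c\,\det(\Sigma^{-1}X)^{\frac{kn}{2}}\,e^{-\frac{k}{2}\tr(\Sigma^{-1}X)}
\end{equation}
with respect to $\nu_d$, where $c$ does not depend on $\Sigma$, see \cite{Muirhead,FK}. If $X\sim\cW(\Sigma,n)$, then $GXG^*\sim\cW(G\Sigma G^*,n)$.

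Let $\cS\subset\cP_d$ be the set of matrices of determinant $1$, let $\pi(X)=(\det X)^{-1/d}X$, and let $\bar\Sigma=\pi(\Sigma)$. As in \cite{Chevallier}, the projective Wishart distribution $P\cW(\Sigma,n)$ is the image of $\cW(\Sigma,n)$ by $\pi$.

We will integrate one row at a time, as in the Bartlett decomposition. Each $X\in\cP_{j+1}$ can be written in a unique way as
$$X=B(X',y,s)=\begin{pmatrix}X'&X'^{1/2}y\\ y^*X'^{1/2}&|y|^2+e^s\end{pmatrix},\qquad X'\in\cP_j,\ y\in K^j,\ s\in\R.$$
We have $\det X=e^s\det X'$ and $\mathrm{d}X=(\det X')^{k/2}e^s\,\mathrm{d}X'\,\mathrm{d}y\,\mathrm{d}s$. Therefore
\begin{equation}
\label{eq:border}
\mathrm{d}\nu_{j+1}(X)=e^{-\frac{kjs}{2}}\,\mathrm{d}y\,\mathrm{d}s\,\mathrm{d}\nu_j(X').
\end{equation}
For $j=0$, this reads $X=e^s$ and $\mathrm{d}\nu_1=\mathrm{d}s$. Finally, let $X_{[j]}$ be the upper left $j\times j$ corner of $X\in\cP_d$, with $\det X_{[0]}=1$, and define $p(X),q(X)\in\R^d$ by
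$$p_j(X)=\log\frac{\det X_{[j]}}{\det X_{[j-1]}},\qquad q_j(X)=\log X_{jj}.$$

\section{The geometry of $\cP_d$ and $\cS$}
\label{sec:geometry}

Let $\ell(Y,X)\in\R^d$ list the logarithms of the eigenvalues of $Y^{-1}X$ in decreasing order, so that $\ell(X)=\ell(I,X)$. This vector is unchanged when the same $G\in GL_d(K)$ acts on $X$ and $Y$. The affine-invariant distance is the Euclidean norm $\delta(Y,X)=|\ell(Y,X)|$, and its geodesics are
$$X_0\#_tX_1=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^tX_0^{1/2},$$
see \cite{Bhatia}. For $\theta\in\R^d$ we write $e^\theta=\diag(e^{\theta_1},\dots,e^{\theta_d})$. We set $\one=(1,\dots,1)$ and $\R^d_0=\one^\perp$. On $\cS\times\cS$, the map $\ell$ takes its values in $\R^d_0$.

From now on, a set or a function on $\R^d$ is called \emph{symmetric} when it is invariant under permutations of the coordinates. A \emph{convex body} is a compact convex set with nonempty interior. The majorization $u\prec v$ means that, for every $r$, the sum of the $r$ largest coordinates of $u$ is at most that of $v$, with equality for $r=d$. Equivalently, $u$ is a convex combination of permutations of $v$. A function is \emph{Schur-concave} if $u\prec v$ implies $f(u)\geq f(v)$.

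Log-concave functions take their values in $[0,\infty]$, with $0\cdot\infty=0$. Pr\'ekopa's theorem \cite{Prekopa} states that if $f(v,z)$ is log-concave on a product of Euclidean spaces, then $z\mapsto\int f(v,z)\,\mathrm{d}v$ is log-concave. Infinite values are covered by truncation and monotone convergence.

Let $\cL_{d,m}$ be the class of Borel log-concave functions $f(x,z)$ on $\R^d\times\R^m$ that are symmetric in $x$, and let $\cL_d=\cL_{d,0}$. Such functions are Schur-concave in $x$. The class is stable under $f\mapsto\check f$, where $\check f(x,z)=f(-x,z)$. Its geometric meaning is given by the following standard fact.

\begin{lemma}
\label{lm:geodesic}
If $f\in\cL_{d,m}$, then $(Y,X,z)\mapsto f(\ell(Y,X),z)$ is log-concave along the geodesics of $\cP_d\times\cP_d\times\R^m$.
\end{lemma}

\begin{proof}
We follow the method of \cite{AH}. Let $X_t=X_0\#_tX_1$ and $Y_t=Y_0\#_tY_1$ with $t\in[0,1]$. The operation $\#_t$ is monotone in both arguments. Hence $X_0\leq e^{a_0}Y_0$ and $X_1\leq e^{a_1}Y_1$ imply $X_t\leq e^{(1-t)a_0+ta_1}Y_t$. The first coordinate of $\ell(Y_t,X_t)$ is thus convex in $t$. Since $\#_t$ commutes with exterior powers, so is the sum of the first $r$ coordinates. The sum of all coordinates is affine in $t$. This gives
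$$\ell(Y_t,X_t)\prec(1-t)\ell(Y_0,X_0)+t\ell(Y_1,X_1).$$
It remains to use the Schur-concavity of $f$, and then its log-concavity.
\end{proof}

Restricting to diagonal matrices gives the converse. The functions $f\circ\ell$ with $f\in\cL_d$ are therefore exactly the rotation-invariant, geodesically log-concave Borel functions on $\cP_d$. The same correspondence holds for convex sets.

Rotation invariance cannot be removed from our results. Take $d=2$ and $A=\{X:\frac12\leq X_{11}/X_{22}\leq2\}$. For $2\times2$ matrices, $X_0\#_tX_1$ is a nonnegative combination of $X_0$ and $X_1$, so $A$ is geodesically convex. It is also invariant under $X\mapsto X^{-1}$. Along the geodesic $\Sigma_t=\left(\begin{smallmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{smallmatrix}\right)$, the ratio $X_{11}/X_{22}$ tends to $1$ in probability as $t\to\pm\infty$. Hence $\cW(\Sigma_t,n)(A)$ is smaller than $1$ and tends to $1$ at both ends. It is not log-concave.

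\section{Log-concavity properties of Wishart distributions}
\label{sec:main}

Two lemmas prepare the results of this section. The first says that the spectrum of a bordered diagonal matrix is convex, for the majorization order, in logarithmic coordinates. The second deduces that integrating over one row preserves log-concavity.

For $\zeta=(u,v,s)\in\R^j\times\R^j\times\R$, put
$$T(\zeta)=\begin{pmatrix}e^{u_1/2}&&&0\\ &\ddots&&\vdots\\ &&e^{u_j/2}&0\\ e^{v_1/2}&\cdots&e^{v_j/2}&e^{s/2}\end{pmatrix},\qquad\Psi(\zeta)=\ell\big(T(\zeta)T(\zeta)^*\big).$$
These are the broken-arrow matrices used in \cite{DEKV} to sample Wishart eigenvalues. The next lemma is in the spirit of Kingman's convexity theorem \cite{Kingman}. Because of the shape of $T$, it controls the whole spectrum and not only its top.

\begin{lemma}
\label{lm:arrow}
For all $\zeta_0,\zeta_1$ and all $t\in[0,1]$,
$$\Psi\big((1-t)\zeta_0+t\zeta_1\big)\prec(1-t)\Psi(\zeta_0)+t\Psi(\zeta_1).$$
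\end{lemma}

\begin{proof}
The matrix $T(\zeta)$ is an entire function of $\zeta\in\C^{2j+1}$. Multiplying its columns by complex numbers of modulus one makes the last row positive. Multiplying the first $j$ rows by such numbers then makes the remaining nonzero entries positive. Thus $T(\zeta)$ and $T(\operatorname{Re}\zeta)$ have the same singular values.

Fix $r\leq j+1$ and consider the entire function
$$\tau\mapsto\textstyle\bigwedge^rT\big((1-\tau)\zeta_0+\tau\zeta_1\big).$$
Its operator norm depends only on $\operatorname{Re}\tau$. In particular, it is bounded on the strip $0\leq\operatorname{Re}\tau\leq1$. By the three-lines theorem, the logarithm of this norm is convex on $[0,1]$. This logarithm is half the sum of the first $r$ coordinates of $\Psi$. For $r=j+1$, that sum is $u_1+\dots+u_j+s$, which is linear in $\zeta$.
\end{proof}

\begin{lemma}
\label{lm:row}
Let $j\geq0$, and let $f(x,q,s,z)$ be a function of $\cL_{j+1,2+m}$ that is nonincreasing in $q\in\R$. There exists $f'\in\cL_{j,1+m}$ such that, for all $X'\in\cP_j$,
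$$f'(\ell(X'),s,z)=\int_{K^j}f\Big(\ell(B(X',y,s)),\,\log(|y|^2+e^s),\,s,\,z\Big)\,e^{-\frac{kjs}{2}}\,\mathrm{d}y.$$
If $f$ is nonincreasing in a coordinate of $z$, then so is $f'$.
\end{lemma}

\begin{proof}
For $j=0$, take $f'(s,z)=f(s,s,s,z)$. Let $j\geq1$. For a rotation $R$, the matrices $B(RX'R^*,Ry,s)$ and $B(X',y,s)$ are conjugate. The integral therefore depends on $X'$ only through its spectrum. Define $f'(u,s,z)$ as its value at $X'=e^u$. This is a Borel function, symmetric in $u$.

Set $|y_i|^2=e^{v_i}$. The matrix $B(e^u,y,s)$ is conjugate to $T(u,v,s)T(u,v,s)^*$ by a diagonal rotation. With $Q(\zeta)=\log(e^s+\sum_ie^{v_i})$, we obtain
\begin{equation}
\label{eq:logcoord}
f'(u,s,z)=c\int_{\R^j}f\big(\Psi(\zeta),Q(\zeta),s,z\big)\,e^{\frac k2\sum_i(v_i-s)}\,\mathrm{d}v,\qquad\zeta=(u,v,s),
\end{equation}
for a constant $c>0$. Let $(\zeta_t,z_t)$ be affine in $t\in[0,1]$, and abbreviate $\Psi_t=\Psi(\zeta_t)$ and $Q_t=Q(\zeta_t)$. Then
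\begin{align*}
f(\Psi_t,Q_t,s_t,z_t)&\geq f\big((1-t)\Psi_0+t\Psi_1,\,(1-t)Q_0+tQ_1,\,s_t,\,z_t\big)\\
&\geq f(\Psi_0,Q_0,s_0,z_0)^{1-t}\,f(\Psi_1,Q_1,s_1,z_1)^t.
\end{align*}
The first inequality uses Lemma \ref{lm:arrow} with Schur-concavity in $x$, and the convexity of $Q$ with monotonicity in $q$. The integrand of (\ref{eq:logcoord}) is thus log-concave in $(u,v,s,z)$, and $f'$ is log-concave by Pr\'ekopa's theorem. The last assertion is clear from (\ref{eq:logcoord}).
\end{proof}

\subsection{Marginals and convolutions}

Since $f'$ is again symmetric, Lemma \ref{lm:row} can be iterated.

\begin{theorem}
\label{th:marginal}
(a) Let $f(x,q,p,z)$ be a function of $\cL_{d,2d+m}$ that is nonincreasing in each coordinate of $q\in\R^d$. Then
$$z\mapsto\int_{\cP_d}f\big(\ell(X),q(X),p(X),z\big)\,\mathrm{d}\nu_d(X)$$
is log-concave on $\R^m$.

(b) Let $X$ have a rotation-invariant, geodesically log-concave density with respect to $\nu_d$. Then each corner $X_{[j]}$ has such a density with respect to $\nu_j$, and $p(X)$ has a log-concave density on $\R^d$.
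\end{theorem}

\begin{proof}
If $X_{[j+1]}=B(X_{[j]},y,s)$, then $p_{j+1}(X)=s$ and $q_{j+1}(X)=\log(|y|^2+e^s)$. For $i\leq j$, the numbers $p_i(X)$ and $q_i(X)$ depend only on $X_{[j]}$.

For (a), apply (\ref{eq:border}) and Lemma \ref{lm:row} with $j=d-1$, counting the variables $q_i,p_i$ with $i<d$ among the parameters. Then integrate over $s$, which preserves log-concavity by Pr\'ekopa's theorem. The result is an integral of the same form over $\cP_{d-1}$, and its integrand satisfies the same hypotheses. After $d$ steps, a log-concave function of $z$ remains.

For (b), proceed in the same way without integrating over $s$. For each $j<d$, this shows that $(X_{[j]},p_{j+1},\dots,p_d)$ has a density
$$f_j\big(\ell(X_{[j]}),p_{j+1},\dots,p_d\big),\qquad f_j\in\cL_{j,d-j},$$
with respect to the product of $\nu_j$ and Lebesgue measure. The case $j=0$ gives the claim on $p(X)$. Integrating over $p_{j+1},\dots,p_d$ gives the claim on corners.
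\end{proof}

The convolution of two nonnegative symmetric functions is the symmetric function
$$(f*g)(\theta)=\int_{\cP_d}f(\ell(X))\,g\big(\ell(X,e^\theta)\big)\,\mathrm{d}\nu_d(X).$$
If $f$ depends on a parameter $z$, then so does $f*g$. We say that $g$ is of \emph{trace type} if, for one choice of the sign,
$$g(x)=w\Big(\log\sum_ie^{\pm x_i},\ \sum_ix_i\Big),$$
where $w$ is Borel, log-concave on $\R^2$, and nonincreasing in its first variable. This covers the Wishart and inverse Wishart densities, their analogues in which the exponential of the trace is replaced by a negative power of $1+\tr$, and the indicators of the superlevel sets of all these functions.

\begin{theorem}
\label{th:convolution}
If $f\in\cL_{d,m}$ and $g$ is of trace type, then $f*g\in\cL_{d,m}$.
\end{theorem}

\begin{proof}
Suppose first that the sign is $-$. Since $\tr(e^{-\theta}X)=\sum_ie^{q_i(X)-\theta_i}$, the integrand of $(f*g)(\theta,z)$ is the value at $(x,q,p)=(\ell(X),q(X),p(X))$ of
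$$f(x,z)\ w\Big(\log\sum_ie^{q_i-\theta_i},\ \sum_i(\theta_i-p_i)\Big).$$
This function is log-concave in $(x,q,p,\theta,z)$, symmetric in $x$, and nonincreasing in each $q_i$. Theorem \ref{th:marginal}(a) applies with the parameter $(\theta,z)$. If the sign is $+$, the change of variable $X\mapsto X^{-1}$ gives $(f*g)(\theta,z)=(\check f*\check g)(-\theta,z)$, and we are back to the first case.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let $X_1\sim\cW(\Sigma_1,n_1)$. Let $X_2$ be either the constant matrix $\Sigma_2$, or an independent matrix of law $\cW(\Sigma_2,n_2)$. Assume $n_1,n_2\geq d$. For every $f\in\cL_{d,m}$ there exists $F\in\cL_{d,m}$ such that, for all $\Sigma_1,\Sigma_2$ and $z$,
$$\E\,f\big(\ell(X_2,X_1),z\big)=F\big(\ell(\Sigma_2,\Sigma_1),z\big).$$
In particular, this expectation is geodesically log-concave in $(\Sigma_1,\Sigma_2,z)$.

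Suppose moreover that $m=0$ and that $f$ is the indicator of a set $C$.
\begin{itemize}
\item[(a)] If $C$ is a symmetric convex body of $\R^d$, then $F$ is positive, real analytic, strictly log-concave, and tends to $0$ at infinity.
\item[(b)] If $C=C_0+\R\one$, where $C_0$ is a symmetric convex body of $\R_0^d$, then $F$ is invariant under translations along $\one$. It has the properties listed in (a) on $\R_0^d$, where its unique maximum is at $0$.
\end{itemize}
\end{theorem}

\begin{proof}
The density (\ref{eq:density}) equals $g_n(\ell(X,\Sigma))$, where $g_n$ is of trace type with the sign $-$ and
$$w(a,b)=c\exp\Big(-\frac k2e^a-\frac{kn}{2}b\Big).$$
Let $F_1=f*g_{n_1}$. By Theorem \ref{th:convolution}, $F_1\in\cL_{d,m}$. By equivariance, for every $Y\in\cP_d$,
$$\E\,f(\ell(Y,X_1),z)=F_1(\ell(Y,\Sigma_1),z).$$
This settles the case $X_2=\Sigma_2$. When $X_2$ is random, condition on $X_2$ and apply the same identity a second time:
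$$\E\,f(\ell(X_2,X_1),z)=\E\,\check F_1(\ell(\Sigma_1,X_2),z)=(\check F_1*g_{n_2})(\ell(\Sigma_1,\Sigma_2),z).$$
Hence $F(\theta,z)=(\check F_1*g_{n_2})(-\theta,z)$, which belongs to $\cL_{d,m}$. Geodesic log-concavity follows from Lemma \ref{lm:geodesic}.

In case (a), take $\Sigma_1=e^\theta$ and $\Sigma_2=I$. Wishart densities are positive, so $F>0$. Also $F(\theta)=\E\,\varphi(X_1)$ for a bounded function $\varphi$ that does not depend on $\theta$. By (\ref{eq:density}), this is a Laplace transform evaluated at $\frac k2e^{-\theta}$, multiplied by a power of $\det e^{\theta}$. Hence $F$ is real analytic. Next,
$$|\ell(X_2,X_1)|\geq|\theta|-\delta(\Sigma_1,X_1)-\delta(\Sigma_2,X_2),$$
and the laws of the last two distances do not depend on $\theta$. As $C$ is bounded, $F$ tends to $0$ at infinity. On any line, $\log F$ is concave and analytic. If it were affine on a segment, it would be affine on the whole line, and it could not tend to $-\infty$ at both ends. It is therefore strictly concave.

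In case (b), the event is $\ell(\pi(X_2),\pi(X_1))\in C_0$, and its probability is unchanged by rescaling $\Sigma_1$. The argument above applies on $\R_0^d$, with the triangle inequality written in $\cS$. The maximum is unique, so it is fixed by permutations. It must be $0$.
\end{proof}

Inequality (\ref{eq:BM}) is the case where $X_2=I$ and $f$ is the indicator of the convex set $\{(x,t):0\leq t\leq1,\ x\in C_t\}$.

\subsection{Fr\'echet means and quantiles}

Let $N$ be a symmetric norm on $\R^d_0$, and set $\delta_N(y,x)=N(\ell(y,x))$ for $x,y\in\cS$. The Euclidean norm gives the affine-invariant distance. The norm $\max_iu_i-\min_iu_i$ gives Hilbert's projective distance.

\begin{theorem}
\label{th:centre}
Let $x\sim P\cW(\Sigma,n)$ with $n\geq d$, and let $\Phi(y,r)=\Prob(\delta_N(y,x)\leq r)$.
\begin{itemize}
\item[(a)] The function $\Phi$ is geodesically log-concave on $\cS\times\R$. For $r>0$, it decreases strictly as $y$ moves away from $\bar\Sigma$ along a geodesic.
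\item[(b)] For $0<\alpha<1$, the quantile $r_\alpha(y)=\min\{r:\Phi(y,r)\geq\alpha\}$ is geodesically convex on $\cS$, and $\bar\Sigma$ is its unique minimizer.
\item[(c)] Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and not constant on $(0,\infty)$, with $\E\,\rho(\delta_N(\bar\Sigma,x))<\infty$. Then $\bar\Sigma$ is the unique minimizer of $y\mapsto\E\,\rho(\delta_N(y,x))$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u^0$ denote the orthogonal projection of $u\in\R^d$ on $\R^d_0$. Apply Theorem \ref{th:main} with $X_2=y$ to the indicator of the convex set $\{(u,r):N(u^0)\leq r\}$. We get $\Phi(y,r)=F(\ell(y,\bar\Sigma),r)$, which is log-concave. Along a nonconstant geodesic with $y_0=\bar\Sigma$, we have $\ell(y_t,\bar\Sigma)=t\theta$ for $t\geq0$, with $\theta\neq0$. Theorem \ref{th:main}(b) then gives the strict decrease, and (a) is proved.

The epigraph of $r_\alpha$ is $\{\Phi\geq\alpha\}$, which is convex. The law of $\delta_N(y,x)$ has no atom, so $\Phi$ is continuous in $r$ and $r_\alpha(y)>0$. For $y\neq\bar\Sigma$, part (a) gives $\Phi(\bar\Sigma,r_\alpha(y))>\alpha$. Hence $r_\alpha(\bar\Sigma)<r_\alpha(y)$, which proves (b). Finally, (c) follows from (a) and from
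$$\E\,\rho(\delta_N(y,x))=\rho(0^+)+\int_{(0,\infty)}\big(1-\Phi(y,r)\big)\,\mathrm{d}\rho(r).$$
\end{proof}

The theorem on Fr\'echet means of \cite{Chevallier} corresponds to (c) with the Euclidean norm and $\rho(r)=r^2$. Here $\rho$ need not be convex, so bounded robust losses are included.

\subsection{Power of two-sided tests}

Keep the setting of Theorem \ref{th:main}, with one or two samples. Let $\mathcal{T}_C$ be the test that accepts when $\ell(X_2,X_1)\in C$. Its power is $1-F(\theta)$, where $\theta=\ell(\Sigma_2,\Sigma_1)$. Replacing $\theta$ by $t\theta$ amounts to replacing $\Sigma_1$ by the point $\Sigma_2\#_t\Sigma_1$ of the geodesic through $\Sigma_2$ and $\Sigma_1$.

\begin{theorem}
\label{th:tests}
(a) Let $C$ be a symmetric convex body of $\R^d$, and consider the hypothesis $\Sigma_1=\Sigma_2$. There is exactly one $\tau\in\R$ for which $\mathcal{T}_{C-\tau\one}$ is unbiased. For every $\theta\neq0$, the power of this test at $t\theta$ is strictly increasing in $t\geq0$. Moreover, $\tau=0$ if and only if $\frac{\mathrm{d}}{\mathrm{d}t}F(t\one)$ vanishes at $t=0$.

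(b) Let $C=C_0+\R\one$, where $C_0$ is a symmetric convex body of $\R^d_0$, and consider the hypothesis that $\Sigma_1$ and $\Sigma_2$ are proportional. Then $\mathcal{T}_C$ is unbiased. For every $\theta\notin\R\one$, its power at $t\theta$ is strictly increasing in $t\geq0$.

In both cases, the sublevel sets of the power are geodesically convex in $(\Sigma_1,\Sigma_2)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}(a), $F$ has a unique maximum. By symmetry it is of the form $\tau\one$, and $\tau$ is the only critical point of $t\mapsto F(t\one)$. The acceptance probability of $\mathcal{T}_{C-\sigma\one}$ is $F(\theta+\sigma\one)$. It is maximal at $\theta=0$ exactly when $\sigma=\tau$. In that case it decreases strictly along rays, by strict log-concavity. Part (b) follows in the same way from Theorem \ref{th:main}(b). The last assertion follows from geodesic log-concavity.
\end{proof}

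Thus one scalar condition at the null hypothesis guarantees unbiasedness against all alternatives. Here are three examples.

Roy's two-sided test accepts when all the eigenvalues of $X_2^{-1}X_1$ lie in an interval $[e^a,e^b]$, so $C=[a,b]^d$. Whenever this test is locally unbiased, it is unbiased and its power increases along geodesics.

With two samples of equal degrees of freedom and $C=-C$, exchanging the samples gives $F(-\theta)=F(\theta)$, hence $\tau=0$. This applies at every level to the test that rejects for large values of $\delta(X_1,X_2)$.

Bartlett's two-sample test has $C=\{\phi\geq c\}$ with $0<c<\max\phi$, where
$$\phi(u)=\prod_ie^{kn_1u_i/2}\,(1+e^{u_i})^{-k(n_1+n_2)/2}.$$
This is a symmetric convex body. When $\Sigma_1=\Sigma_2=I$, the matrix $X_2^{-1/2}X_1X_2^{-1/2}$ has a density proportional to $\phi\circ\ell$ with respect to $\nu_d$. Scalings preserve $\nu_d$, and a superlevel set of a density has the largest probability among sets of the same measure. Hence $F(t\one)\leq F(0)$, and $\tau=0$. This recovers the unbiasedness proved in \cite{SN}, and shows that the power increases strictly along every geodesic leaving the hypothesis.

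\subsection{Convolutions in the $2\times2$ case}

For $2\times2$ matrices, Theorem \ref{th:convolution} holds without the trace type assumption, and it has an analogue for Schur-concave functions. To state the latter, let $V$ be the space of symmetric or Hermitian $d\times d$ matrices, and let $\lambda(M)$ list the eigenvalues of $M\in V$ in decreasing order. The Euclidean convolution of symmetric functions is
$$(f\star g)(\theta)=\int_Vf(\lambda(M))\,g\big(\lambda(\diag\theta-M)\big)\,\mathrm{d}M.$$
For functions on $\R_0^d$, define $*_{\cS}$ like $*$, using the invariant measure of $\cS$. In the coordinates $X=e^rx$, the measure $\nu_d$ is proportional to the product of this measure and $\mathrm{d}r$. Writing $f_r(u)=f(u+r\one)$, we get
\begin{equation}
\label{eq:slices}
(f*g)(\theta+r_0\one)=c\int_\R(f_r*_{\cS}g_{r_0-r})(\theta)\,\mathrm{d}r,\qquad\theta\in\R_0^d.
\end{equation}

\begin{theorem}
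\label{th:two}
(a) For every $d\geq2$ and all $f,g\in\cL_d$, the function $(a,b)\mapsto(f*g)(a,\dots,a,b)$ is log-concave. In particular, $\cL_2$ is stable under $*$.

(b) Let $d=2$, and let $f,g$ be nonnegative, bounded, compactly supported Borel functions that are Schur-concave. Then their convolution for $*$, $*_{\cS}$ or $\star$ is Schur-concave.
\end{theorem}

\begin{proof}
(a) For $\theta=(a,\dots,a,b)$ we have
$$e^{-\theta/2}B(X',y,s)e^{-\theta/2}=B(e^{-a}X',e^{-b/2}y,s-b).$$
The image of $\nu_{d-1}$ by $\ell$ has a density proportional to
$$J(u)=\prod_{i<i'}\sinh^k\frac{u_i-u_{i'}}{2}$$
on the convex set $u_1>\dots>u_{d-1}$, where $J$ is log-concave. In the coordinates of Lemma \ref{lm:row}, $(f*g)(\theta)$ is a constant multiple of
$$\int f\big(\Psi(u,v,s)\big)\,\check g\big(\Psi(u-a\one,v-b\one,s-b)\big)\,e^{\frac k2\sum_i(v_i-s)}J(u)\,\mathrm{d}u\,\mathrm{d}v\,\mathrm{d}s.$$
By Lemma \ref{lm:arrow}, the integrand is log-concave in $(u,v,s,a,b)$. Pr\'ekopa's theorem concludes.

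(b) This is the classical reflection argument of \cite{MO,EP}. For $d=2$, $\cS$ is a hyperbolic space, and Schur-concave functions are the nonincreasing functions of the distance to $I$. Write them as $\varphi(\delta(I,\cdot))$ and $\psi(\delta(I,\cdot))$, and let $h$ be their convolution, viewed as a function on $\cS$. Suppose that $\delta(I,y)<\delta(I,y')$. Let $\sigma$ be the reflection exchanging $y$ and $y'$, and let $H$ be the half-space of points closer to $y$ than to $y'$. It contains $I$. Then $h(y)-h(y')$ equals
$$\int_H\big[\varphi(\delta(I,x))-\varphi(\delta(I,\sigma x))\big]\big[\psi(\delta(x,y))-\psi(\delta(x,y'))\big]\,\mathrm{d}x,$$
and both brackets are nonnegative. This proves the claim for $*_{\cS}$, and (\ref{eq:slices}) gives it for $*$. For $\star$, apply the same two steps to the Euclidean space of traceless matrices.
\end{proof}

Part (b) is specific to $2\times2$ matrices. Indicators of unions of symmetric convex sets are Schur-concave, and unions of two such sets already give a counterexample.

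\begin{theorem}
\label{th:counter}
Let $d\geq3$ and $K=\R$ or $\C$. For each of the convolutions $\star$, $*$ and $*_{\cS}$, there exist two sets, each a union of two symmetric compact convex sets, such that the convolution of their indicators is not Schur-concave.
\end{theorem}

\begin{proof}
We start with $\star$. For $R,\varepsilon>0$, let $f$ and $g$ be the indicators of
\begin{align*}
A&=\Big\{u:\Big|\sum_iu_i\Big|\leq1\Big\}\cap\Big(\{\max_iu_i\leq1\}\cup\{\min_iu_i\geq-1\}\Big),\\
A'&=\Big\{u:\Big|R+\sum_iu_i\Big|\leq\varepsilon\Big\}\cap\Big(\{\max_iu_i\leq\varepsilon\}\cup\{\min_iu_i\geq-R\}\Big).
\end{align*}
Each of these sets is a union of two symmetric compact polytopes. Let
$$\theta_t=(t,-t,0,\dots,0,-R)\in\R^d,\qquad D=\diag(1,-1,0,\dots,0)\in\R^{(d-1)\times(d-1)}.$$
We have $\theta_0\prec\theta_t$. We will choose $t$, then $\varepsilon$, then $R$, so that
\begin{equation}
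\label{eq:violation}
(f\star g)(\theta_t)>(f\star g)(\theta_0).
\end{equation}

Write $M=\left(\begin{smallmatrix}L&b\\ b^*&\gamma\end{smallmatrix}\right)$ with $b\in K^{d-1}$, and let $\mu(L,\gamma)$ be the volume of $\{b:\lambda(M)\in A\}$. For $(L,\gamma)$ near $0$, the trace condition holds. Taking Schur complements in $M\leq I$ and $M\geq-I$ shows that this set is then the union of the two ellipsoids
$$\{b:b^*(I-L)^{-1}b\leq1-\gamma\},\qquad\{b:b^*(I+L)^{-1}b\leq1+\gamma\}.$$
Let $\omega$ be uniform on the unit sphere of $K^{d-1}$, and let $\kappa=k(d-1)/2$. In polar coordinates,
$$\mu(L,\gamma)=\mu(0,0)\ \E\max_{\pm}\left(\frac{1\pm\gamma}{\omega^*(I\pm L)^{-1}\omega}\right)^{\kappa}.$$
Thus $\mu$ is continuous near $0$, and as $t\downarrow0$,
$$\mu(tD,0)=\mu(0,0)\big(1+\kappa t\,\E|\omega^*D\omega|+O(t^2)\big).$$
Fix $t>0$ small enough that $\mu$ is continuous at $(tD,0)$ and $\mu(tD,0)>\mu(0,0)$.

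Let $t'\in\{0,t\}$ and fix $M$. As $R\to\infty$, the eigenvalues of $\diag\theta_{t'}-M$ are, up to $o(1)$, those of $t'D-L$ together with $-R-\gamma$. Their sum is $-R-\tr M$. So for almost every $M$, the number $g(\lambda(\diag\theta_{t'}-M))$ converges to the indicator of the disjoint union
$$\big\{|\tr M|\leq\varepsilon,\ \gamma<0\big\}\ \cup\ \big\{|\tr M|\leq\varepsilon,\ \gamma>0,\ t'D-L<\varepsilon I\big\}.$$
The first set does not depend on $t'$. With $L'=t'D-L$, the second set is described by $(L',\gamma)\in\varepsilon\Omega$, where
$$\Omega=\big\{(L',\gamma):\ \gamma>0,\ L'<I,\ |\tr L'-\gamma|\leq1\big\}.$$
The set $\Omega$ has positive volume. It is bounded, because its elements satisfy $L'<I$, $\tr L'\geq-1$ and $0<\gamma\leq d$. Since $A$ is compact, dominated convergence gives
$$\lim_{R\to\infty}\big[(f\star g)(\theta_t)-(f\star g)(\theta_0)\big]=\int_{\varepsilon\Omega}\big[\mu(tD-L',\gamma)-\mu(-L',\gamma)\big]\,\mathrm{d}L'\,\mathrm{d}\gamma.$$
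For small $\varepsilon$, the integrand is positive by continuity. Taking $R$ large proves (\ref{eq:violation}).

We turn to $*$. For $\eta>0$, let $f^\eta(u)=f(u/\eta)$ and $g^\eta(u)=g(u/\eta)$, and substitute $X=\exp(\eta M)$ in $(f^\eta*g^\eta)(\eta\theta)$. As $\eta\to0$, uniformly for bounded $M$,
$$\eta^{-1}\ell(X,e^{\eta\theta})\to\lambda(\diag\theta-M),\qquad\mathrm{d}\nu_d(X)=\eta^{\dim V}(1+o(1))\,\mathrm{d}M.$$
The matrices $M$ for which $\lambda(\diag\theta-M)$ lies on the boundary of $A'$ form a null set. Therefore
$$\eta^{-\dim V}(f^\eta*g^\eta)(\eta\theta)\longrightarrow(f\star g)(\theta).$$
By (\ref{eq:violation}), $(f^\eta*g^\eta)(\eta\theta_t)>(f^\eta*g^\eta)(\eta\theta_0)$ for small $\eta$.

Finally, the coordinates of $\eta\theta_t$ and $\eta\theta_0$ have the same mean $r_0$. By (\ref{eq:slices}), there is an $r$ for which $f^\eta_r*_{\cS}g^\eta_{r_0-r}$ is not Schur-concave. Both slices are indicators of unions of two symmetric compact convex subsets of $\R_0^d$.
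\end{proof}

\section{Conclusion}

Real and complex Wishart distributions with $n\geq d$ satisfy the theorems of Pr\'ekopa and Anderson for rotation-invariant convex sets of the affine-invariant geometry. This identifies the centre of a projective Wishart distribution for every nondecreasing loss covered by Theorem \ref{th:centre}, and it gives the shape of the power function of the convex invariant tests of Theorem \ref{th:tests}. In contrast, the convolution theorem for Schur-concave functions is confined to $2\times2$ matrices.

Two questions are not settled here. For real matrices of size $d\geq3$, we do not know whether $\cL_d$ is stable under convolution: we have proved log-concavity only when one factor is of trace type, or along the planes of Theorem \ref{th:two}(a). We also do not know whether the convolution of a function of $\cL_d$ with a Schur-concave function is always Schur-concave, since both factors in Theorem \ref{th:counter} are unions of convex sets.

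\end{document}
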